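# A MINIMAX-OPTIMAL UNIFORM ERROR BOUND FOR ALL SELF-CONSISTENT ESTIMATORS UNDER INDEPENDENT MIDDLE-CENSORING

Claude

*Autonomous unpublished manuscript*

Under middle-censoring, a lifetime $X$ is hidden whenever it falls in an independent random interval. Let $\pi(x)$ be the probability that this interval misses $x$, and let $r_n$ solve $r=E[1/(1+nr\pi(X))]$. We show that, for $n$ i.i.d. observations, the probability that some self-consistent estimator has uniform error exceeding $\lambda r_n$ is at most $Ce^{-c\lambda^2}$. The constants are absolute, and the laws of the lifetime and of the interval are arbitrary. Hence all self-consistent estimators are uniformly strongly consistent under the sole condition that $\pi(X)>0$ almost surely. For each prescribed law of $\pi(X)$, the rate $r_n$ is minimax up to absolute constants.

*Keywords:* Middle-censoring; Self-consistency; Exponential inequality; Minimax rate

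*AMS Subject Classifications:* Primary: 62G05, 62N02; Secondary: 62G20

## 1 INTRODUCTION

When lifetimes are incompletely recorded, the empirical distribution function is commonly replaced by a self-consistent estimator (SCE), in the sense of Efron (1967) and Turnbull (1976). For right-censored data this is the Kaplan–Meier estimator, whose behaviour on the whole line is well understood. Stute and Wang (1993) proved its strong law, and Gill (1983) and Ying (1989) obtained weak convergence under an integrability condition. Chen and Lo (1997) studied the slower rates caused by heavy censoring. Bitouzé *et al.* (1999) gave an exponential inequality for the error weighted by the censoring survival function.

Jammalamadaka and Mangalam (2003) introduced middle-censoring, in which a lifetime falling in a random interval is replaced by that interval. Here the SCE has no closed form and need not be unique. Their main theorem gives uniform strong consistency under an identifiability condition, provided that one end of the interval is constant and that the other end and the lifetime have continuous laws. They left the general case open.

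Jammalamadaka and Iyer (2004) obtained consistency and weak convergence for an approximation to the SCE. Shen (2011) deduced consistency of the nonparametric maximum likelihood estimator (NPMLE) from the work of Yu *et al.* (2000, 2001), who proved consistency and asymptotic normality of SCEs for mixed interval-censored data under regularity conditions. Related limit theorems are due to Gu and Zhang (1993) for double censoring and to Huang (1999) for partly interval-censored data.

In this paper we give a finite-sample bound that needs no regularity conditions. Suppose only that the observations are i.i.d. and that the interval is independent of the lifetime $X\sim F_0$. Let $\pi(x)$ be the probability that the interval misses $x$, and define $r_n$ by

$$r_n=\int\frac{dF_0(x)}{1+nr_n\pi(x)}.\tag{1}$$

We prove that, outside an event of probability $Ce^{-c\lambda^2}$, every SCE is within $\lambda r_n$ of $F_0$ on the whole line. The function $\pi$ need not be bounded away from zero, and $1/\pi(X)$ need not be integrable. Since $r_n\to0$ exactly under the identifiability condition of Jammalamadaka and Mangalam, this settles their question and also supplies the rate. We know of no earlier bound of this kind for general middle-censoring. We do not compute the constants or derive limit laws.

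Section 2 introduces the estimators and solves a linear equation attached to them. Section 3 proves the bound. Section 4 shows that $r_n$ is the minimax rate among models with any given law of $\pi(X)$. Section 5 gives examples.

## 2 SELF-CONSISTENCY AND A LINEAR EQUATION

Let $X_1,\dots,X_n$ be i.i.d. with law $F_0$. Let $I_i=(L_i,R_i)$, with $-\infty\le L_i<R_i\le\infty$, be i.i.d. open intervals with law $G$, independent of the $X_i$. Put $\delta_i=1[X_i\notin I_i]$. We observe $X_i$ if $\delta_i=1$ and $I_i$ otherwise, so that $\pi(x)=G(I\not\ni x)$. Measures are identified with their distribution functions, and $\|F-F_0\|$ is the supremum distance.

For a distribution $F$ giving positive mass to every observed interval, define

$$\Psi F(A)=\frac1n\sum_{i=1}^n\Big\{\delta_i1[X_i\in A]+(1-\delta_i)\frac{F(A\cap I_i)}{F(I_i)}\Big\}.$$

An SCE is a solution of $\Psi F=F$. An NPMLE exists, since the likelihood involves only finitely many masses, and it is an SCE (Jammalamadaka and Mangalam, 2003, Theorem 1).

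There may be other SCEs. Take the data $1$, $3$, $(0,2.1)$, $(0,2.1)$, $(1.9,4)$, $(1.9,4)$. The uniform distributions on $\{1,3\}$ and on $\{1,2,3\}$ are both self-consistent. Thus, contrary to Proposition 1 of that paper, an SCE can charge unobserved points even when every interval contains an exact observation. We therefore place no restriction on supports.

We also admit approximate solutions, and write

$$\mathcal S_n=\{F:\|\Psi F-F\|\le 1/n\},\qquad \Delta_n=\sup_{F\in\mathcal S_n}\|F-F_0\|.$$

The set $\mathcal S_n$ contains every SCE, and every EM iterate that the next step changes by at most $1/n$. Probabilities and expectations involving $\Delta_n$ may be read as outer ones.

We shall express $F-F_0$ through an equation of information-operator type. This follows the identity of van der Laan (1995); see also Geskus and Groeneboom (1996). The cut argument below is the standard one for currents in electrical networks (Lyons and Peres, 2016). Part (c) will take the place of a lower bound on $\pi$.

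**LEMMA 1** *Let $F$ be a distribution, and let $M$ be a finite measure carried by finitely many open intervals of positive $F$-mass. Fix $\kappa>0$ and $t\in\mathbb R$, and put*

$$w(x)=\kappa+M(I\not\ni x),\qquad \varphi(x)=1[x\le t]-F(t).$$

*There is a step function $a$ such that, with $\bar a(I)=F(I)^{-1}\int_Ia\,dF$,*

$$w(x)a(x)+\int_{I\ni x}\bar a\,dM=\varphi(x)\quad\text{for all }x.\tag{2}$$

*It satisfies*

(a) $\int a\,dF=0$ *and* $|a|\le 1/w$;

(b) $|\int\bar a\,dM|\le3$;

(c) $M(|\bar a|>\lambda)\le3/\lambda$ *for all* $\lambda>0$.

*Proof* The point $t$ and the end points of the intervals divide the line into consecutive pieces $B_1,\dots,B_m$, each a point or an open interval. For functions constant on the pieces, (2) is a square linear system. A solution of the homogeneous system satisfies

$$\int wa^2dF+\int\bar a^2F(I)\,dM=0.$$

Hence $\bar a=0$ $M$-a.e., and then $a\equiv0$. So (2) has a unique solution. Integrating it against $F$ gives $(\kappa+\int dM)\int a\,dF=0$.

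Write $a_k,w_k$ for the values on $B_k$. Put $b_0=0$ and $b_k=\sum_{j\le k}a_jF(B_j)$. Fix $z$ and let $\chi_k=1[b_k>z]$. For $I=B_{i+1}\cup\dots\cup B_j$ put $\chi(I)=\chi_j-\chi_i$. Multiply the $k$th equation by $\chi_k-\chi_{k-1}$ and sum. When nonzero, $\chi_k-\chi_{k-1}$ has the sign of $a_k$, and $\chi(I)$ has the sign of $\bar a(I)$. If $B_l=\{t\}$, we obtain

$$\sum_kw_k|a_k||\chi_k-\chi_{k-1}|+\int|\bar a||\chi(I)|\,dM=\chi_l-(1-F(t))\chi_0-F(t)\chi_m\le1.\tag{3}$$

If $F(B_k)>0$ and $a_k\neq0$, choosing $z$ between $b_{k-1}$ and $b_k$ gives $w_k|a_k|\le1$. For pieces of zero mass, add $\varepsilon$ to every $F(B_k)$, keeping $\varphi$ fixed. Inequality (3) still holds, and the solution is continuous as $\varepsilon\downarrow0$. This proves (a).

For (b), let $x_0$ minimize $w$. By (2), the integral over $I\ni x_0$ has modulus at most 2. By (a), the remaining integral has modulus at most $M(I\not\ni x_0)/w(x_0)\le1$.

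For (c), we may assume that $|a|>\lambda$ somewhere. Let $B_k$ and $B_{k'}$ be the first and last pieces where this happens. On both we have $w<1/\lambda$, so the intervals that miss one of them have mass at most $2/\lambda$. Suppose that $I=B_{i+1}\cup\dots\cup B_j$ contains both and that $|\bar a(I)|>\lambda$. Then

$$|b_{k-1}-b_i|+|b_j-b_{k'}|\le\lambda F(I)<|b_j-b_i|.$$

Thus $z=(b_{k-1}+b_{k'})/2$ lies strictly between $b_i$ and $b_j$. This $z$ does not depend on $I$, so (3) bounds the mass of all such intervals by $1/\lambda$. ■

## 3 CONSISTENCY AND RATE OF SELF-CONSISTENT ESTIMATORS

For $\eta>0$ define

$$W(\eta)=\int\frac{\eta}{\eta+\pi}\,dF_0 .$$

Equation (1) reads $r_n=W(1/(nr_n))$. It has a unique root in $(0,1]$, because its right side is positive, continuous, at most 1 and non-increasing in $r_n$. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

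Our aim is to prove that

$$\Pr(\Delta_n>C\rho)\le Ce^{-cn\eta\rho}\qquad\text{whenever }\eta>0\text{ and }\rho\ge W(\eta).\tag{4}$$

We construct one random signed measure close to $F_0$, and then use Lemma 1 to compare every member of $\mathcal S_n$ with it. First we dispose of atoms.

**LEMMA 2** *It suffices to prove* (4) *for continuous $F_0$.*

*Proof* Let $\theta$ be the continuous non-decreasing map with fibres $\theta^{-1}\{x\}=[x+F_0(x-),x+F_0(x)]$. Draw $X_i'$ uniformly from the fibre of $X_i$, and put $I_i'=\theta^{-1}(I_i)$. This is a middle-censoring model with a continuous lifetime law $F_0'$, the same $\delta_i$ and the same $W$.

Lift $F\in\mathcal S_n$ to $F'$ as follows. On a non-degenerate fibre, share the mass equally among the uncensored $X_i'$ in it, or put it at one point if there are none. On that fibre $F'$ and $\Psi'F'$ are multiples of one probability measure. Their images under $\theta$ are $F$ and $\Psi F$. Hence $\|\Psi'F'-F'\|=\|\Psi F-F\|$, while $\|F'-F_0'\|\ge\|F-F_0\|$. ■

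From now until the end of the proof of (4), $F_0$ is continuous, $\eta$ and $\rho\ge W(\eta)$ are fixed, and $N=n\eta\rho$. We may assume that $\rho\le1/2$, which forces $\eta\le1$, and that $N$ exceeds a large absolute constant. Call an event *likely* if it fails with probability at most $Ce^{-cN}$.

We use two known inequalities. The first is Bernstein's inequality in a separable Hilbert space, a consequence of Pinelis (1994, Theorem 3.4). If $\bar Y$ is the average of $n$ independent copies of $Y$, where $\|Y\|\le b$ and $E\|Y\|^2\le v$, then

$$\Pr(\|\bar Y-EY\|>x)\le2\exp\{-nx^2/(2v+2bx)\}.\tag{5}$$

Say that $Y$ has *scale* $B$ if $\|Y\|\le CB/(\eta\rho)$ and $E\|Y\|^2\le CB^2/(\eta\rho)$. In that case

$$\Pr(\|\bar Y-EY\|>xB)\le2\exp\{-cN\min(x,x^2)\}.\tag{6}$$

The second is the decoupling inequality of de la Peña and Montgomery-Smith (1995, Theorem 1). For independent variables $Z_i$, an independent copy $(Z_i')$, and Banach-space-valued kernels $f_{ij}$,

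$$\Pr\Big(\Big\|\sum_{i\ne j}f_{ij}(Z_i,Z_j)\Big\|\ge x\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}f_{ij}(Z_i,Z_j')\Big\|\ge x\Big).\tag{7}$$

Call an interval *long* if $F_0(I)>\rho$, and *short* otherwise. Let $H$ be the restriction of $G$ to the long intervals, and put

$$\kappa=\eta+G(I\text{ is short}),\qquad p(x)=\kappa+H(I\not\ni x),\qquad d\sigma=dF_0/p .$$

Since $p\ge\eta+\pi$,

$$\sigma(\mathbb R)\le\rho/\eta.\tag{8}$$

With $d_i=1[X_i\in I_i,\ I_i\text{ long}]$, define

$$P_n(A)=\frac1n\sum_i(1-d_i)1[X_i\in A],\qquad H_n(\mathcal C)=\frac1n\sum_{i:d_i=1}\frac{1[I_i\in\mathcal C]}{F_0(I_i)}.$$

Their expectations are $P$ and $H$, where $dP=(p-\eta)\,dF_0$. These measures are used only in the proof.

Next we partition the line. The function $p^*(x)=\kappa+\max\{H(L\ge x),H(R\le x)\}$ satisfies $p^*\le p\le2p^*$, and its sublevel sets are intervals. So for $k\ge0$ the set $\{2^k\eta\le p^*<2^{k+1}\eta\}$ consists of at most two intervals, which we call the *blocks* of level $k$. On them $2^k\eta\le p<2^{k+2}\eta$. By (8), their total $F_0$-mass is at most $2^{k+2}\rho$.

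Cut each block into intervals of $F_0$-mass $\rho$, called *full cells*, and at most one *remainder cell* of smaller mass. There are at most $2^{k+2}+2$ cells of level $k$. Finally, put

$$\alpha(x)=\begin{cases}(P_n-P)(K)/\rho&\text{if $x$ lies in the full cell }K,\\0&\text{if $x$ lies in a remainder cell},\end{cases}\qquad\beta(x)=(H_n-H)(I\not\ni x).$$

**LEMMA 3** *The following events are likely.*

(a) $cp(x)\le\kappa+H_n(I\not\ni x)\le Cp(x)$ *for all $x$.*

(b) *At most $2n\kappa\rho$ observations are censored by short intervals.*

(c) $|(P_n-P)(J)|\le C2^{3k/4}\eta\rho$ *for all $k$ and all initial segments $J$ of cells of level $k$.*

(d) $\int(\alpha^2+\beta^2)p^{-2}dF_0\le C\rho$.

*Proof* (a) Consider the nested sets $\{L\ge x\}$ for which $2^k\eta\le\eta+H(L\ge x)<2^{k+1}\eta$. Let $\mathcal C$ be their union or their intersection. Apply (5) with $b=1/\rho$ and $v=2^{k+1}\eta/\rho$. It gives $|(H_n-H)(\mathcal C)|\le2^{k-1}\eta$ except with probability $2\exp(-c2^kN)$. Summing over $k$, it is likely that

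$$\frac14\le\frac{\eta+H_n(L\ge x)}{\eta+H(L\ge x)}\le\frac52\quad\text{for all }x.$$

The same holds for $\{R\le x\}$, and (a) follows by addition.

(b) Each observation is censored by a short interval with probability at most $\kappa\rho$. Apply (5), recalling that $\kappa\ge\eta$.

(c) A cell of level $k$ has $P$-mass at most $2^{k+2}\eta\rho$. Cut it into $2^{k+2}$ intervals of $P$-mass at most $\eta\rho$. By (5), each initial union $J$ of these intervals satisfies $|(P_n-P)(J)|\le2^{3k/4}\eta\rho$ except with probability $2\exp(-c2^{k/2}N)$. There are at most $C4^k$ such unions at level $k$, so these bounds are jointly likely. By monotonicity they extend to all initial segments, at an extra cost $\eta\rho$.

(d) In $L^2(F_0)$, the function $\alpha/p$ is a centred average of copies of

$$(1-d_1)\sum_{K\text{ full}}1[X_1\in K]\,\frac{1_K}{\rho p}.$$

Likewise $\beta/p$ is a centred average of copies of $d_11_{I_1^c}/(F_0(I_1)p)$. By (8), both vectors have squared norm at most $1/(\rho\eta^2)$. Their expected squared norms are at most $4\sigma(\mathbb R)/\rho\le4/\eta$, because $P(K)\le4\rho\inf_Kp$ and $H(I\not\ni x)\le p(x)$. So they have scale $\sqrt\rho$, and (6) applies. ■

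We now construct a linear correction to $F_0$, in the manner of a one-step estimator. For $f\in L^2(F_0)$ and long $I$, write

$$f^\circ(I)=\frac1{F_0(I)}\int_{I^c}f\,dF_0.$$

Give $L^2(F_0)$ the equivalent inner product

$$\langle f,g\rangle=\int fgp\,dF_0+\int f^\circ g^\circ F_0(I)\,dH,$$

with norm $|\cdot|_*$. Let $e_A$ represent the functional $f\mapsto\int_Af\,dF_0$. The Cauchy–Schwarz inequality gives $|e_A-e_{A'}|_*^2\le\sigma(A\triangle A')$. The functional $f\mapsto f^\circ(I)$ is represented by $v_I=e_{I^c}/F_0(I)$. By (8), its norm $D(I)=|v_I|_*$ is at most $(\eta\rho)^{-1/2}$. On average it is much smaller.

**LEMMA 4** $\int D^2dH\le13/\rho$.

*Proof* Let $U$ be a Borel set, and let $f$ be a unit vector of which $e_{U^c}$ is a multiple. Decomposing $e_{I^c}$ along $f$ and orthogonally to it gives

$$|e_{I^c}|_*^2\le f^\circ(I)^2F_0(I)^2+\sigma(I\triangle U).$$

Hence, for any measurable family $\mathcal C$ of long intervals,

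$$\int_{\mathcal C}D^2F_0(I)\,dH\le1+\int_{\mathcal C}\frac{\sigma(I\triangle U)}{F_0(I)}\,dH.\tag{9}$$

Choose $x_0$ with $p(x_0)\le2\inf p$. For the intervals that miss $x_0$, take $U=\emptyset$. Their $H$-mass is at most $p(x_0)$, and $\sigma(I)/F_0(I)\le1/\inf p$. So the right side of (9) is at most 3.

For $j\ge1$, let $\mathcal C_j$ consist of the intervals containing $x_0$ with $2^{j-1}\rho<F_0(I)\le2^j\rho$, and let $U$ be their union. Then

$$\int_{\mathcal C_j}\sigma(U\setminus I)\,dH\le\int_U\frac{H(I\not\ni x)}{p(x)}\,dF_0(x)\le F_0(U)\le2^{j+1}\rho .$$

So the right side of (9) is at most 5. Altogether, $\int D^2dH\le3/\rho+\sum_{j\ge1}5/(2^{j-1}\rho)=13/\rho$. ■

**LEMMA 5** *There is a random $s\in L^2(F_0)$ such that, with $u=s^\circ$ and $dh=s\,dF_0$,*

$$p(x)s(x)+\int_{I\not\ni x}u\,dH=\alpha(x)-\beta(x)\qquad F_0\text{-a.e.},\tag{10}$$

*and the following events are likely.*

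(a) $|h(J)|\le\rho/4$ *for $J=\mathbb R$ and for every half-line $J$. Consequently $|u|\le1/2$.*

(b) $\int u^2dH\le\eta$.

(c) $\int u^2dH_n\le C\eta$ *and* $\int\big|\int_{I\not\ni x}u\,d(H_n-H)\big|\,d\sigma(x)\le C\rho$.

*Proof* Define i.i.d. vectors $\xi_i$ as follows. If $d_i=1$, let $\xi_i=-v_{I_i}$. If $d_i=0$ and $X_i$ lies in a full cell $K$, let $\xi_i=e_K/\rho$. Otherwise let $\xi_i=0$. Then

$$|\xi_i|_*\le(\eta\rho)^{-1/2},\qquad E\langle\xi_i,f\rangle^2\le\int(f^\circ)^2F_0(I)\,dH+\sum_{K\text{ full}}\frac{P(K)}\rho\int_Kf^2dF_0\le4|f|_*^2.\tag{11}$$

Put $s=n^{-1}\sum_i(\xi_i-E\xi_i)$. Then $\langle s,f\rangle=\int f(\alpha-\beta)\,dF_0$ for every $f$, which is (10).

(a) Bisect the line repeatedly according to the non-atomic measure $\sigma$. An interval $J$ of generation $j\ge0$ has $\sigma(J)\le2^{-j}\rho/\eta$. By (11), $\langle\xi_i,e_J\rangle$ has scale $2^{-j/2}\rho$. By (6),

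$$|h(J)|=|\langle s,e_J\rangle|\le(j+1)2^{-j/2}\rho/50$$

except with probability $2e^{-c(j+1)N}$. Generation $j$ has $2^j$ intervals, so these bounds are jointly likely. Up to a null set, a half-line is a disjoint union of at most one interval from each generation. Since $\sum_{j\ge0}(j+1)2^{-j/2}<12$, (a) follows.

(b) We have $u=n^{-1}\sum_iY_i$, where $Y_i=(\xi_i-E\xi_i)^\circ$. By (11),

$$\sup_I|Y_i(I)|\le\frac2{\eta\rho},\qquad\int Y_i^2dH\le\frac{|\xi_i-E\xi_i|_*^2}{\rho}\le\frac4{\eta\rho^2},\qquad EY_i(I)^2\le4D(I)^2.\tag{12}$$

By Lemma 4, $Y_i$ has scale $\sqrt\eta$ in $L^2(H)$. Apply (6).

(c) Let $\tilde\sigma=\sigma/\sigma(\mathbb R)$. For a bounded function $g$ on the long intervals, define $T_ig\in\mathbb R^n\oplus L^2(\tilde\sigma)$ as follows. Its first component has $i$th coordinate $d_ig(I_i)\{n\eta F_0(I_i)\}^{-1/2}$, and its other coordinates are zero. Its second component is

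$$x\mapsto\frac1{n\eta}\Big\{\frac{d_i1[x\notin I_i]g(I_i)}{F_0(I_i)}-\int_{I\not\ni x}g\,dH\Big\}.$$

Terms with the factor $d_i=0$ are read as zero. The map $T_i$ is linear, depends only on $(X_i,I_i)$, and satisfies

$$\Big\|\sum_iT_ig\Big\|^2=\frac1\eta\int g^2dH_n+\frac1{\eta^2}\int\Big(\int_{I\not\ni x}g\,d(H_n-H)\Big)^2d\tilde\sigma(x).$$

In view of (8), it suffices to show that $\|\sum_iT_iu\|\le C$ is likely.

First let $g$ be non-random, with $|g|\le1/2$ and $\int g^2dH\le\eta$. The variable $d_ig(I_i)^2/F_0(I_i)$ and the vector $d_i1_{I_i^c}g(I_i)/F_0(I_i)$ are bounded by $1/\rho$ and have second moments at most $\eta/\rho$. They therefore have scale $\eta$, and $\|\sum_iT_ig\|\le2$ is likely. Now construct $Y_j'$ and $u'$ from an independent sample. By (a), (b) and conditioning on that sample, it is likely that

$$\Big\|n^{-1}\sum_{i,j}T_iY_j'\Big\|=\Big\|\sum_iT_iu'\Big\|\le2.\tag{13}$$

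We next bound the diagonal terms. Let $(\tilde Y_i)$ stand for either $(Y_i)$ or $(Y_i')$, and put

$$V_i=\frac{d_i|\tilde Y_i(I_i)|}{F_0(I_i)}+\int|\tilde Y_i|\,dH\le\frac4{\eta\rho^2}.$$

By (12), the second term has mean at most $2\int D\,dH$. So does the first when $\tilde Y_i=Y_i'$. When $\tilde Y_i=Y_i$ and $d_i=1$, we have $\xi_i^\circ(I_i)=-D(I_i)^2$, while $|(E\xi_i)^\circ|\le2D$ by (11). The first term then has mean at most $\int(D^2+2D)\,dH$.

In both cases Lemma 4 gives $EV_i\le C/\rho$. Thus $V_i$ has scale $1/\rho$, and $\bar V\le C/\rho$ is likely. On that event, (12) gives

$$\Big\|n^{-1}\sum_iT_i\tilde Y_i\Big\|^2\le\frac{2\bar V}{n^2\eta^2\rho}+\Big(\frac{\bar V}{n\eta}\Big)^2\le\frac C{N^2}.\tag{14}$$

By (13) and (14), $\|n^{-1}\sum_{i\ne j}T_iY_j'\|\le C$ is likely. By (7), the same holds with $Y_j$ in place of $Y_j'$. Restoring the diagonal by (14) proves (c). ■

We can now prove the main result.

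**THEOREM 1** *There are absolute constants $C,c>0$ such that, for every $F_0$, every $G$ and every $n\ge1$,*

$$\Pr(\Delta_n>C\rho)\le Ce^{-cn\eta\rho}\qquad\text{for all }\eta>0\text{ and }\rho\ge W(\eta).$$

*In particular,*

$$\Pr(\Delta_n>\lambda r_n)\le Ce^{-c\lambda^2}\quad\text{for all }\lambda>0,\qquad E\Delta_n\le Cr_n.\tag{15}$$

*Proof* For $\lambda\ge1$ we have $W(\lambda\eta)\le\lambda W(\eta)$. So we may take $\eta=\lambda/(nr_n)$ and $\rho=\lambda r_n$ in the first assertion, and (15) follows after adjusting the constants.

For the first assertion, we show that $\Delta_n\le C\rho$ whenever all the events of Lemmas 3 and 5 occur. Put

$$\nu=F_0+h,\qquad dM=\frac{dH_n}{1-u}.$$

Each observation with $d_i=1$ contributes to $M$ the mass

$$\frac1{n\{F_0(I_i)-h(I_i^c)\}}=\frac1{n\{\nu(I_i)-h(\mathbb R)\}}.\tag{16}$$

Fix $F\in\mathcal S_n$ and $t\in\mathbb R$, and take $w,\varphi,a$ from Lemma 1. Since $|u|\le1/2$, Lemma 3(a) gives $cp\le w\le Cp$. Hence $|a|\le C/p$. Write $\operatorname{TV}_S$ for total variation on $S$.

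**CLAIM 1** *On a block $S$ of level $k$, $\ \sup_S|a|+\operatorname{TV}_S(a)\le C(k+1)/(2^k\eta)$.*

Let $\mathcal C$ consist of those intervals carrying $M$ that do not contain $S$. For each of them choose a point of $S$ outside it. Every member of $\mathcal C$ misses the smallest or the largest chosen point. Hence $M(\mathcal C)\le2\sup_Sw\le C2^k\eta$. As $|\bar a|\le1/\eta$, Lemma 1(c) gives

$$\int_{\mathcal C}|\bar a|\,dM\le\int_0^{1/\eta}\min(C2^k\eta,3/\lambda)\,d\lambda\le C(k+1).$$

By (2), $\operatorname{TV}_S(wa)\le C(k+1)$. Also $\operatorname{TV}_S(w)\le2M(\mathcal C)$, $|wa|\le1$, and $w\ge c2^k\eta$ on $S$. The claim follows on writing $a=(wa)/w$.

Summing over the blocks and the jumps between them, we also obtain $\operatorname{TV}_{\mathbb R}(a)\le C/\eta$.

**CLAIM 2** $|F(t)-F_0(t)|\le\big|\int a\,(w\,d\nu-dP_n)\big|+C\rho$.

Since $\int a\,dF=0$, summation by parts gives

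$$\Big|\int a\,d\Psi F\Big|\le\operatorname{TV}_{\mathbb R}(a)\,\|\Psi F-F\|\le\frac C{n\eta}\le C\rho .$$

In $\int a\,d\Psi F$, replace $\bar a(I_i)$ by $a(X_i)$ for each observation censored by a short interval. By Lemma 3(b) and $|a|\le1/\kappa$, the change is at most $4\rho$. Therefore

$$\Big|\int a\,dP_n+\frac1n\sum_id_i\bar a(I_i)\Big|\le C\rho.\tag{17}$$

Integrating (2) against $\nu$ and using (16), we get

$$F_0(t)-F(t)+\int\varphi\,dh=\int aw\,d\nu+\frac1n\sum_id_i\bar a(I_i)+h(\mathbb R)\int\bar a\,dM.$$

By Lemmas 5(a) and 1(b), $|\int\varphi\,dh|\le\rho/4$ and $|h(\mathbb R)\int\bar a\,dM|\le3\rho/4$. Now (17) proves the claim.

**CLAIM 3** $\big|\int a\,(w\,d\nu-dP_n)\big|\le C\rho$.

Put $\Gamma=w-p$. The identity $(1-u)^{-1}=1+u+u^2/(1-u)$ gives

$$\Gamma(x)=\beta(x)+\int_{I\not\ni x}u\,dH+Q(x),$$

where

$$Q(x)=\int_{I\not\ni x}u\,d(H_n-H)+\int_{I\not\ni x}\frac{u^2}{1-u}\,dH_n.$$

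By (10), $ps+\Gamma=\alpha+Q$. Consequently

$$w\,d\nu-dP_n=(\eta+Q+\Gamma s)\,dF_0+d\zeta,\qquad d\zeta=\alpha\,dF_0-d(P_n-P).\tag{18}$$

From (8) and Lemma 5(c), $\int(\eta+|Q|)\,d\sigma\le C\rho$. The Cauchy–Schwarz inequality, with (10) and Lemmas 3(a) and 5, gives

$$|\Gamma|\le|\beta|+2\int_{I\not\ni x}|u|\,dH_n\le|\beta|+C\sqrt{\eta p},\qquad|ps|\le|\alpha|+|\beta|+\sqrt{\eta p}.$$

By Lemma 3(d) and (8),

$$\int|\Gamma s|\,d\sigma\le C\int\frac{\alpha^2+\beta^2+\eta p}{p^2}\,dF_0\le C\rho .$$

Since $|a|\le C/p$, the first term of (18) contributes at most $C\rho$.

It remains to treat $\zeta$. It gives mass zero to each full cell. By Lemma 3(c), $|\zeta(J)|\le C2^{3k/4}\eta\rho$ for every initial segment $J$ of a cell of level $k$. Sum by parts on each cell of a block $S$ of level $k$. Only the remainder cell leaves a boundary term, so Claim 1 gives

$$\Big|\int_Sa\,d\zeta\Big|\le C2^{3k/4}\eta\rho\,\{\operatorname{TV}_S(a)+\sup_S|a|\}\le C(k+1)2^{-k/4}\rho .$$

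There are at most two blocks of each level, so summing over $k$ proves Claim 3.

Claims 2 and 3 hold for all $F\in\mathcal S_n$ and all $t$ on the same likely event. This proves the theorem. ■

The set $B=\{\pi=0\}$ is an interval, possibly empty, because an interval that covers two points covers everything between them. The identifiability condition of Jammalamadaka and Mangalam (2003) requires that $\pi$ not vanish identically on any closed interval of positive $F_0$-mass. It is therefore equivalent to $F_0(B)=0$.

**COROLLARY 1** (a) *If $F_0(B)=0$, then $\Delta_n\to0$ almost surely, and $\Pr(\Delta_n>\varepsilon)$ decays exponentially in $n$ for each $\varepsilon>0$.*

(b) *If $F_0$ is continuous, then $\Delta_n\ge F_0(B)/4$ almost surely. For such $F_0$ the condition in* (a) *is therefore necessary.*

(c) *We have $r_n\to F_0(B)$. Also $nr_n^2\le\int\pi^{-1}dF_0$ and $nr_n^2\to\int\pi^{-1}dF_0$. In particular, $E\Delta_n=O(n^{-1/2})$ when this integral is finite.*

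*Proof* (a) We have $W(\eta)\to F_0(B)=0$ as $\eta\downarrow0$. Apply Theorem 1 with $\rho=\varepsilon/C$ and a fixed small $\eta$, and then the Borel–Cantelli lemma.

(b) Suppose $F_0(B)>0$. Almost surely every $I_i$ contains $B$. Take any SCE and move its mass in $B$ to an $F_0$-median of $B$. The result is again an SCE, and it gives no mass to an interval of $F_0$-mass $F_0(B)/2$.

(c) For every $\varepsilon>0$ we have $F_0(B)\le r_n\le\max\{\varepsilon,W(1/(n\varepsilon))\}$, which gives the first limit. By (1), $r_n(1+nr_n)\ge1$, so $nr_n\to\infty$. The rest follows from $nr_n^2=\int\{\pi+1/(nr_n)\}^{-1}dF_0$ and (15). ■

## 4 OPTIMALITY OF THE RATE

For a probability law $\mu$ on $[0,1]$, let $\mathcal P(\mu)$ be the set of pairs $(F_0,G)$ for which $\pi(X)$ has law $\mu$. Both $W$ and $r_n$ depend only on $\mu$.

We use the standard two-point bound (Tsybakov, 2009, Section 2.4). Suppose $\|F_1-F_0\|\ge2d$, and that the corresponding laws of one observation have Kullback–Leibler divergence at most $K$. Then, under one of the two laws, any estimator errs by at least $d$ with probability at least $e^{-nK}/4$. Recall also that this divergence is at most the $\chi^2$ divergence.

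**THEOREM 2** *For every $\mu$, every $n$, every $\eta>0$ and every estimator $\hat F$, even one that uses $G$,*

$$\sup_{\mathcal P(\mu)}\Pr\{\|\hat F-F_0\|\ge W(\eta)/8\}\ge\tfrac14e^{-n\eta W(\eta)/4}.$$

*Consequently,*

$$cr_n\le\inf_{\hat F}\sup_{\mathcal P(\mu)}E\|\hat F-F_0\|\le\sup_{\mathcal P(\mu)}E\Delta_n\le Cr_n .$$

*Proof* Let $\psi$ be the right-continuous quantile function of $\mu$. Choose $V\in[0,1]$ with $\Pr(V\le v)=\psi(v)$ for $0\le v<1$. Let $I=(-V,V)$ if $V>0$, and $I=(2,3)$ otherwise. Then $\pi(x)=\psi(|x|)$ for $|x|<1$. Let $F_0$ be uniform on $(-1,1)$, and define $F_1$ by

$$\frac{dF_1}{dF_0}(x)=1-\frac{\eta\operatorname{sgn}(x)}{2\{\eta+\pi(x)\}}.$$

Under both laws $|X|$ is uniform, so both models lie in $\mathcal P(\mu)$. Also $F_1(0)-F_0(0)=W(\eta)/4$. By symmetry, $F_1(I)=F_0(I)$ for every possible censoring interval. The $\chi^2$ divergence of one observation is therefore

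$$\int\frac{\pi\eta^2}{4(\eta+\pi)^2}\,dF_0\le\frac{\eta W(\eta)}4 .$$

This proves the first assertion. For the second, take $\eta=1/(nr_n)$ and use Theorem 1. ■

Thus both the threshold and the exponent in Theorem 1, taken at $\rho=W(\eta)$, are optimal over $\mathcal P(\mu)$ up to constants. Near an individual model with continuous $F_0$, the rate is optimal up to a factor of order at most $\sqrt{\log n}$. To state this, put

$$q(y)=F_0\{\pi\le y\},\qquad m_n=\sup_{y>0}\min\big\{q(y),\sqrt{q(y)/(ny)}\big\}.$$

**PROPOSITION 1** *Let $F_0$ be continuous and $G$ arbitrary. For each $n$ there is an $F_1$ with $1/2\le dF_1/dF_0\le3/2$ such that, under $(F_0,G)$ or $(F_1,G)$, any estimator has uniform error at least $m_n/16$ with probability at least $1/8$. Moreover, $m_n\ge cr_n/\sqrt{\log(n+1)}$.*

*Proof* Choose $y$ for which the minimum is at least $m_n/2$. Put $S=\{\pi\le y\}$, $q=q(y)$ and $\varepsilon=\frac12\min\{1,(nyq)^{-1/2}\}$. Split $S$ at an $F_0$-median. Let $dF_1/dF_0$ equal $1+\varepsilon$ on the left half, $1-\varepsilon$ on the right half, and 1 elsewhere. Then $\|F_1-F_0\|=\varepsilon q/2\ge m_n/8$.

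An interval misses one of two given points of $S$ with probability at most $2y$. Letting these points approach the ends of $S$ gives $G(I\not\supset S)\le2y$. Given an interval $I\supset S$, the two laws of the observation coincide. Given any other $I$, their divergence is at most $\varepsilon^2q$. By convexity we may take $K=2y\varepsilon^2q\le1/(2n)$, and the first assertion follows.

By the definition of $m_n$, and since $q(y)=q(1)$ for $y\ge1$, we have $q(y)\le m_n+nm_n^2\min(y,1)$. With $\eta=1/(nr_n)\ge1/n$,

$$r_n=\int_0^\infty\frac{\eta\,q(y)}{(y+\eta)^2}\,dy\le m_n+\frac{m_n^2}{r_n}\log(n+1).$$

This gives the second assertion. ■

## 5 ILLUSTRATIVE EXAMPLES

In the simulation of Jammalamadaka and Mangalam (2003), $L$ and $R-L$ are independent exponential variables with mean 5. Both ends are random, so their theorem does not apply. Here $\pi(x)=1-(x/5)e^{-x/5}\ge1-e^{-1}$ for $x\ge0$. Thus (15) holds with $r_n\le1.26/\sqrt n$, whatever the lifetime distribution.

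Next consider an interruption of fixed length, for which $\pi$ vanishes inside the support. Let $X$ be uniform on $(0,1)$, let $R=L+1/2$, and let $2L$ have the Beta$(b,b)$ law. Every interval covers $1/2$, and $\pi(x)\asymp|x-1/2|^b$ on $(0,1)$. Hence $q(y)\asymp y^{1/b}$ for $0<y\le1$. As $\eta\downarrow0$, $W(\eta)$ has order $\eta$, $\eta\log(1/\eta)$ or $\eta^{1/b}$, according as $b<1$, $b=1$ or $b>1$. Therefore

$$r_n\asymp\begin{cases}n^{-1/2},&b<1,\\ (n^{-1}\log n)^{1/2},&b=1,\\ n^{-1/(1+b)},&b>1.\end{cases}$$

All SCEs are uniformly strongly consistent, with expected uniform error $O(r_n)$. For $b\ne1$ we also have $m_n\asymp r_n$: take $y=1$ when $b<1$ and $y=n^{-1/(1+b)}$ when $b>1$. In these cases Proposition 1 shows that no estimator has a better rate uniformly over lifetime densities between $1/2$ and $3/2$ on $(0,1)$, even if the censoring law is known.

## References

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, **35**, 735–763.

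Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: Strong and weak laws. *Ann. Statist.*, **25**, 1050–1087.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, **23**, 806–816.

Efron, B. (1967). The two-sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, **4**, 831–853.

Geskus, R. B. and Groeneboom, P. (1996). Asymptotically optimal estimation of smooth functionals for interval censoring, part 1. *Statist. Neerlandica*, **50**, 69–88.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.*, **11**, 49–58.

Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.*, **21**, 611–624.

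Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statist. Sinica*, **9**, 501–519.

Jammalamadaka, S. R. and Iyer, S. K. (2004). Approximate self consistency for middle-censored data. *J. Statist. Plann. Inference*, **124**, 75–86.

Jammalamadaka, S. R. and Mangalam, V. (2003). Nonparametric estimation for middle-censored data. *J. Nonparametr. Statist.*, **15**, 253–265.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge University Press, New York.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, **22**, 1679–1706.

Shen, P.-S. (2011). The nonparametric maximum likelihood estimator for middle-censored data. *J. Statist. Plann. Inference*, **141**, 2494–2499.

Stute, W. and Wang, J.-L. (1993). The strong law under random censorship. *Ann. Statist.*, **21**, 1591–1607.

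Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. Ser. B*, **38**, 290–295.

van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli*, **1**, 335–341.

Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. *Statist. Probab. Lett.*, **7**, 311–314.

Yu, Q., Li, L. and Wong, G. Y. C. (2000). On consistency of the self-consistent estimator of survival functions with interval-censored data. *Scand. J. Statist.*, **27**, 35–44.

Yu, Q., Wong, G. Y. C. and Li, L. (2001). Asymptotic properties of self-consistent estimators with mixed interval-censored data. *Ann. Inst. Statist. Math.*, **53**, 469–486.
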